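# The Cost of Aggregation for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many applications of an operator and of its adjoint are needed to aggregate a dictionary in an inverse problem. The operator has norm at most one, the images of the dictionary are given, and a source condition holds with constant $\kappa$. For deterministic linear aggregation on exact data, with an odd number $k$ of applications and more than $k$ dictionary elements, the best worst-case leading constant is $1+(\kappa-1)/(k+1)^2$ for estimators in the span of the dictionary, and $\max\{1,(\kappa-1)/(k+1)^2\}$ for arbitrary estimators. With $n$ Gaussian observations, bounded signals, dictionaries of bounded size and singular values at most $j^{-t/2}$, estimators in the span need order $n^{1/(2+t)}$ applications to reach the rate $1/n$, even if randomized. Arbitrary estimators reach the rate $(\log n)/n$ with a bounded number of applications if and only if $t\ge1$.

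## Introduction

We consider the estimation of an element $x^*$ of a space $\mathcal X$ from the observations

$$y_i=(Fx^*)(t_i)+\delta_i,\qquad i=1,\dots,n,\tag{1}$$

where $F:\mathcal X\to\mathcal Y$ is linear and ill-posed, and the $\delta_i$ are independent standard Gaussian variables. Preliminary estimators $x_1,\dots,x_M$ are available, and the goal is to do as well as their best linear or sparse combination. For direct observations, this is the aggregation problem of [6, 18].

With indirect observations, a combination can be fitted in either of two spaces. A fit in $\mathcal Y$ only requires the images $Fx_m$, but its loss in $\mathcal X$ can be a large multiple of the best one. Hebiri, Loubes and Rochet [11] fit in $\mathcal X$. Under a restricted eigenvalue assumption and a source condition, they obtain a sharp oracle inequality, that is, one with leading constant one. Its main remainder has order $\log(M^2n)/n$, and a second remainder involves the inverse singular values. Related inequalities are proved in [16] and, without a cone condition, in [1]. These procedures invert the operator, on the data or on the dictionary. When each application of $F$ or $F^*$ is a numerical simulation, this inversion is the main cost.

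We study how much of it can be removed, assuming $\|F\|\le1$ and a source condition with constant $\kappa$. For deterministic linear aggregation on exact data, we find the best leading constant after any odd number $k$ of applications, when $M>k$. An estimator in the span of the dictionary, such as that of [11], never attains the constant one for $\kappa>1$. An estimator allowed to leave the span attains it exactly when $k+1\ge\sqrt{\kappa-1}$.

In model (1), with bounded signals and dictionaries of bounded size, the answer depends on the index $t$ in the bound $j^{-t/2}$ on the singular values. Within the span, the rate $1/n$ costs order $n^{1/(2+t)}$ applications. Outside it, the rate $(\log n)/n$ of [11] costs a bounded number if $t\ge1$, and polynomially many if $t<1$. These lower bounds cover all randomized procedures.

The number of products needed to solve a linear equation was studied in [14] for deterministic methods, and in [5, 8] for randomized ones. We borrow the resisting oracle of [14], and the hidden Gaussian and Haar matrices of [5, 8]. Their bounds do not apply directly here, since aggregation only asks to match the approximation error of the dictionary. Iterations augmented by a prior subspace appear in [4, 17], where they are studied as regularization methods. Aggregation weights are computed from a regularized solution in [7]. We know of no earlier lower bound on the number of operator applications required by an oracle inequality.

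Section 1 sets out the model and the class of procedures, and Section 2 contains the results. Appendix A relates the model to (1) and gathers common tools. The proofs are in Appendix B.

## 1 Inverse problem model and operator calls

Let $\mathcal X$ and $\mathcal Y$ be Euclidean spaces of dimension $N$. We observe

$$y=Fx^*+n^{-1/2}\xi,\tag{2}$$

where $\xi$ is standard Gaussian in $\mathcal Y$. Model (1) corresponds to $N=n$. Throughout, the singular values of $F$ satisfy $1\ge b_1\ge b_2\ge\dots\ge0$, and $\|F\|_{HS}^2=\sum_jb_j^2$. We say that $F$ has *index* $t\ge0$ if $b_j\le j^{-t/2}$ for all $j$.

Write $x_\lambda=\sum_m\lambda_mx_m$. Let $P_T$ be the orthogonal projection onto the span of $(x_m)_{m\in T}$, and $P$ the projection onto the span $V$ of the whole dictionary. For $1\le s\le M$, set

$$\mathcal K_s=\{x_\lambda:|\lambda|_0\le s\},\qquad \mathcal L_s=\min_{v\in\mathcal K_s}\|v-x^*\|^2 .$$

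Linear aggregation is the case $s=M$.

**Assumption $S(s,\kappa)$:** for all $u\in\mathcal X$ and all $T$ with $|T|\le3s$, we have $\|P_Tu\|^2\le\kappa\|Fu\|^2$.

To compare with [11], write $x_m=F^*\psi_m$ with $\psi_m$ of minimal norm $\sigma_m$. Let $\phi$ be the largest number such that $\|x_\lambda\|\ge\phi|\lambda|_2$ whenever $|\lambda|_0\le3s$, and put

$$\Theta=\phi^{-2}\max_{|T|\le3s}\sum_{m\in T}\sigma_m^2 .$$

This is the counterpart of the factor multiplying $\log(M^2n)/n$ in [11, Theorem 2.1], with a maximum over supports. We have

$$\|P_Tu\|^2\le\phi^{-2}\sum_{m\in T}\langle\psi_m,Fu\rangle^2\qquad(|T|\le3s).\tag{3}$$

Hence $S(s,\Theta)$ holds. Also $\Theta\ge s$, because $\phi\le\|x_m\|\le\sigma_m$. For $M=1$, $\Theta$ is the smallest admissible $\kappa$.

A **$k$-call procedure** is given $y$, the dictionary, the images $Fx_1,\dots,Fx_M$ and the numerical parameters of the problem. It may apply $F$ or $F^*$ to $k$ vectors, chosen adaptively, and receives exact answers. It then returns some $\hat x\in\mathcal X$. It is an **aggregate** if always $\hat x\in V$. Other computations are not counted.

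The letters $c,C$ denote positive absolute constants, and $c_t,C_t$ constants depending only on $t$.

## 2 Aggregation with few operator calls

We begin with linear aggregation, where the leading constants can be computed exactly.

**Theorem 2.1** *Let $\kappa>1$, let $k$ be odd, and set $\rho=(\kappa-1)/(k+1)^2$.*

*(i) There are deterministic $k$-call procedures $\hat x^a\in V$ and $\hat x^c$, linear in $y$, such that under $S(M,\kappa)$, for every $x^*$,*

$$\mathbb E\|\hat x^a-x^*\|^2\le(1+\rho)\,\mathcal L_M+\frac{4\kappa M}{n},$$

$$\mathbb E\|\hat x^c-x^*\|^2\le\max(1,\rho)\,\mathcal L_M+\frac{4\kappa M}{n}+\frac{(k+1)^4\|F\|_{HS}^2}{4n}.$$

*On exact data $y=Fx^*$, the same bounds hold without the terms in $1/n$.*

*(ii) Let $M\ge k+1$ and $N\ge M+2k$. For every deterministic $k$-call procedure and every $\tau>0$, there is a problem satisfying $S(M,\kappa)$, with $\mathcal L_M=\tau^2$, on whose exact data*

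$$\|\hat x-x^*\|^2\ge\max(1,\rho)\,\mathcal L_M .$$

*For an aggregate, $\max(1,\rho)$ can be replaced by $1+\rho$.*

Since $\tau$ is arbitrary, no additive remainder independent of $x^*$ can improve these constants. For $k=1$, the aggregate $\hat x^a$ is least squares in $\mathcal Y$. As $k$ grows, its constant tends to that of aggregation in $\mathcal X$, without reaching it.

The corrected estimator $\hat x^c$ reaches it after about $\sqrt\kappa$ calls, whatever the sample size and the smallest singular value. The reason is that the part of $x^*$ outside $V$ can bias the coefficients only if it is visible in the data. Recovering a fraction of that part pays for the bias.

The same effect holds for sparse aggregation.

**Theorem 2.2** *For every $s$ and $\kappa\ge1$, there is a deterministic procedure using at most $C\sqrt\kappa\log(2\kappa)$ calls such that, if $S(s,\kappa)$ holds and $\Theta<\infty$, then for every $x^*$,*

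$$\mathbb E\|\hat x-x^*\|^2\le\mathcal L_s+\frac Cn\Big(\Theta\log(2M)+\kappa^2\|F\|_{HS}^2\Big).$$

The number of calls depends only on $\kappa$, and no inverse singular value appears outside the source condition. The procedure does search over supports, which our cost does not count.

The next result gives the cost of staying in the span, for randomized procedures.

**Theorem 2.3** *Let $t\ge0$, $k\ge1$ and $\rho_t=\kappa k^{-2-t}$.*

*(i) For every $R>0$, there is a randomized $k$-call aggregate such that, if $F$ has index $t$, $S(s,\kappa)$ holds, $\Theta<\infty$ and $\|x^*\|\le R$, then*

$$\mathbb E\|\hat x-x^*\|^2\le\mathcal L_s+\frac{C\Theta\log(2M)}{n}+C_t\,\rho_tR^2 .$$

*(ii) Let $M=1$, $\kappa\ge4$, $N\ge2k+11$ and $\tau>0$. For every randomized $k$-call procedure, there is a problem of index $t$ satisfying $S(1,\kappa)$ such that*

$$\mathcal L_1\le\tau^2,\qquad\|x^*\|^2\le(1+\rho_t)\tau^2,\qquad\mathbb E\|P(\hat x-x^*)\|^2\ge c_t\,\rho_t\tau^2 .$$

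For an aggregate, the last expectation is the excess risk over $\mathcal L_1$. Thus the term $\rho_tR^2$ is optimal for $\rho_t\le1$. For an arbitrary procedure, letting $\tau\to\infty$ with $t=0$ shows that a sharp inequality valid for all $x^*$ needs $k\ge c\sqrt\kappa$. The number of calls in Theorem 2.2 is therefore optimal up to its logarithm.

It remains to ask whether the Hilbert–Schmidt term is necessary.

**Theorem 2.4** *Let $M=1$, $t\ge0$, $R>0$, $k\ge1$ and $N\ge(2k+1)^2$. For every randomized $k$-call procedure, there is a problem of index $t$ satisfying $S(1,2)$ and $\|x^*\|\le R$ such that*

$$\mathbb E\|\hat x-x^*\|^2-\mathcal L_1\ge c\,\frac{N^{-t}}{k^2}\min\Big(R^2,\frac{N}{nk^4}\Big).$$

For $t=0$ and large $N$, this is $cR^2/k^2$, which matches Theorem 2.3(i). So a remainder of order $1/n$ that is uniform in the spectrum and the dimension costs order $\sqrt n$ calls, even outside the span. For model (1), the theorems combine as follows.

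**Corollary 2.5** *Let $N=n$, and fix $t\ge0$, $R>0$, $M_0\ge1$ and $\Theta_0\ge4$. Consider all problems of index $t$ with $\|x^*\|\le R$, $s\le M\le M_0$ and $\Theta\le\Theta_0$. Let $\mathcal R_{n,k}$ be the minimax value of $\mathbb E\|\hat x-x^*\|^2-\mathcal L_s$ over randomized $k$-call procedures, and $\mathcal R^a_{n,k}$ its value over aggregates. Up to constants depending on the four fixed parameters,*

$$\mathcal R^a_{n,k}\asymp n^{-1}+k^{-2-t}\qquad(k\ge1).$$

*Moreover, there is $k_0=k_0(\Theta_0)$ such that, for all $k\ge k_0$,*

$$\begin{aligned}
&\mathcal R_{n,k}\asymp n^{-1}&&\text{if }t>1,\\
&\mathcal R_{n,k}\lesssim n^{-1}\log(2n)&&\text{if }t=1,\\
&n^{-t}k^{-6}\lesssim\mathcal R_{n,k}\lesssim n^{-t}&&\text{if }t<1 .
\end{aligned}$$

In [11], the second remainder is evaluated as $n^{t-1}$, which vanishes only for $t<1$. For the cost, the same threshold appears with its sides exchanged. At a fixed source constant, it is the more ill-posed problems that can be aggregated with a bounded number of calls.

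We do not determine the exact cost of the rate $1/n$ for arbitrary estimators when $t<1$. It lies between the orders $n^{(1-t)/6}$ and $n^{1/(2+t)}$.

## Appendix A

Equip $\mathbb R^n$ with the empirical inner product. In any orthonormal basis, the errors of (1) have independent coordinates of variance $1/n$, which gives (2). In the singular basis, $\sigma_m^2$ is the sum of the squared coefficients of $x_m$ divided by $b_j^2$. These are the weights of [11], read in their sequence model.

The first tool is the projected iteration of [4, 17].

**Lemma A.1** *Let $W\subset\mathcal X$ be a subspace, and $F_W^\dagger:\mathcal Y\to W$ the Moore–Penrose inverse of $F|_W$. Put $Q=I-FF_W^\dagger$, $B=QF$ and $H=B^*B$. For a polynomial $r$ with $r(0)=1$, set $p(g)=(1-r(g))/g$ and*

$$A=p(H)B^*+F_W^\dagger\big(I-Fp(H)B^*\big).$$

*Then $I-FA=r(BB^*)Q$.*

*Proof.* We have $I-FA=Q(I-Fp(H)B^*)=Q-p(BB^*)BB^*$, and $B^*=B^*Q$. ∎

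The second tool is a classical semi-iterative filter, see [9, Chapter 6].

**Lemma A.2** *Let $K=2\ell+1\ge3$. Define the polynomial $r$ of degree $\ell$ by $r(\sin^2\vartheta)=\sin(K\vartheta)/(K\sin\vartheta)$, and let $w(g)=\min(K^2g,1)$. On $[0,1]$,*

$$|r|\le1,\qquad K^2gr^2\le w,\qquad 0\le1-r\le K^2g/6,\qquad 1-r^2\ge w/17 .$$

*Proof.* The first two bounds are immediate. For $g=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$,

$$1-r=\frac2K\sum_{|j|\le\ell}\sin^2(j\vartheta),\qquad\frac2K\sum_{|j|\le\ell}j^2=\frac{K^2-1}6 .$$

The third bound follows from $|\sin j\vartheta|\le|j|\sin\vartheta$. If $K\sin\vartheta\ge2$, then $r^2\le1/4$. Otherwise $K\vartheta<\pi$, so $r\ge0$ and $\sin^2(j\vartheta)\ge4j^2g/\pi^2$. Then $1-r^2\ge1-r\ge2(K^2-1)g/(3\pi^2)\ge K^2g/17$. ∎

The third tool is a variant of the star and midpoint estimators [2, 12, 13]. Given $z\in\mathcal X$, let $u$ be a nearest point of $\mathcal K_s$ to $z$. Let $u'\in\mathcal K_s$ minimize $\|z-(u+u')/2\|^2+\|u-u'\|^2/8$, and set $\mathrm{Ag}(z)=(u+u')/2$. Ties are broken measurably. Define

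$$\|z\|_s=\max_{|T|\le3s}\|P_Tz\|,$$

so that $\|z\|_s\le\min(\|z\|,\sqrt\kappa\|Fz\|)$ under $S(s,\kappa)$.

**Lemma A.3** *For $v\in\mathcal K_s$ and $\Delta=\|\mathrm{Ag}(z)-v\|$,*

$$\Delta\le2\|z-v\|_s,\qquad\|\mathrm{Ag}(z)-x^*\|^2\le\|v-x^*\|^2-\frac{\Delta^2}{20}+20\|z-x^*\|_s^2.\tag{4}$$

*Moreover, every fixed linear map $A:\mathcal Y\to\mathcal X$ with $\|FA\|\le2$ satisfies $\mathbb E\|A\xi\|_s^2\le C\Theta\log(2M)$.*

*Proof.* The parallelogram identity and the choice of $u$ give $\|z-(u+v)/2\|^2\le\|z-v\|^2-\|u-v\|^2/4$. By the choice of $u'$,

$$\|z-\mathrm{Ag}(z)\|^2\le\|z-v\|^2-\tfrac18\big(\|u-u'\|^2+\|u-v\|^2\big)\le\|z-v\|^2-\Delta^2/10 .$$

The last step uses $\Delta\le\|u-u'\|/2+\|u-v\|$. The vector $\mathrm{Ag}(z)-v$ involves at most $3s$ elements. Expanding the squares gives $\Delta^2\le2\Delta\|z-v\|_s$ and

$$\|\mathrm{Ag}(z)-x^*\|^2-\|v-x^*\|^2\le2\Delta\|z-x^*\|_s-\Delta^2/10,$$

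which imply (4). Finally, (3) gives $\|A\xi\|_s^2\le\Theta\max_m\langle\psi_m/\sigma_m,FA\xi\rangle^2$. This is a maximum of $M$ squared centered Gaussian variables of variance at most $4$. ∎

## Appendix B

### Proof of Theorem 2.1

Write $k=2\ell-1$, and take $W=V$ in Lemma A.1. The operator $H$ has spectrum in $[0,1]$, vanishes on $V$ and takes its values in $V^\perp$. The upper bounds rest on the following inequality.

**Proposition B.1** *Under $S(M,\kappa)$, every $u\in V^\perp$ satisfies*

$$\|F_V^\dagger Fu\|^2\le(\kappa-1)\langle u,H(I-H)u\rangle .$$

*Proof of Proposition B.1.* Let $v=-F_V^\dagger Fu$ and $w=Hu\in V^\perp$. Then $F(u+v)=Bu$. Hence $F^*F(u+v)=w$ and $\|F(u+v)\|^2=\langle u,w\rangle$.

Apply the assumption to $u+v+(av-w)$, with $a=1/(\kappa-1)$. Since $\|F\|\le1$,

$$\frac{(1+a)^2}{\kappa}\|v\|^2\le\langle u,w\rangle+2\langle w,av-w\rangle+\|av-w\|^2=\langle u,w\rangle-\|w\|^2+a^2\|v\|^2 .$$

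It remains to note that $(1+a)^2/\kappa-a^2=1/(\kappa-1)$. ∎

*Part (i).* For $g=\sin^2(\vartheta/2)$, define the polynomials

$$r_1(g)=\cos(\ell\vartheta),\qquad r_2(g)=\frac{\sin(\ell\vartheta)}{\ell\sin\vartheta},$$

of degrees $\ell$ and $\ell-1$. They equal one at zero, are bounded by one on $[0,1]$, and satisfy

$$r_1^2+4\ell^2g(1-g)r_2^2=1.\tag{5}$$

With $p_i=(1-r_i)/g$, set

$$h_i=p_i(H)B^*y,\qquad\hat x^a=F_V^\dagger(y-Fh_2),\qquad\hat x^c=\hat x^a+h_1 .$$

The maps $Q$ and $F_V^\dagger$ are known from the images of the dictionary. Computing $H^jB^*y$ for $j\le\ell-1$ takes $2\ell-1$ calls. It also yields their images for $j\le\ell-2$, hence $Fh_2$.

Suppose that $y=Fx^*$, and let $h=x^*-Px^*$. Then

$$h-h_i=r_i(H)h,\qquad\hat x^a-Px^*=F_V^\dagger Fr_2(H)h .$$

Proposition B.1 and (5) give

$$\|\hat x^a-Px^*\|^2\le\rho\big(\|h\|^2-\|r_1(H)h\|^2\big).$$

The components in $V^\perp$ of the two errors are $-h$ and $-r_1(H)h$. Adding their squared norms proves both bounds on exact data.

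By linearity, the noise only adds a variance. We have $\hat x^a=PAy$, where $A$ is the map of Lemma A.1 for $r_2$. Since $\|FA\|\le2$, we get $\|PA\|^2\le4\kappa$. The map $PA$ has rank at most $M$, so the variance of $\hat x^a$ is at most $4\kappa M/n$. Finally, $0\le p_1\le2\ell^2$. The variance of $h_1\in V^\perp$ is therefore $n^{-1}\operatorname{tr}(p_1(H)^2H)\le4\ell^4\|F\|_{HS}^2/n$.

*Part (ii).* Take an orthonormal dictionary, and an isometry $J$ from $V$ onto a subspace of $\mathcal Y$. Consider a unit vector $e_0\in V$, orthonormal vectors $e_1,\dots,e_\ell\perp V$, and orthonormal vectors $f_1,\dots,f_\ell\perp JV$. Set

$$f_0=Je_0,\qquad a^2=\frac{\kappa-1}{4\ell},\qquad\alpha^{-2}=1+2a^2 .$$

With $u_j=\langle u,e_j\rangle$, define

$$Fu=\alpha JPu-\alpha au_1f_0+\frac12\sum_{j=1}^{\ell-1}(u_j-u_{j+1})f_j+\frac{u_\ell}{\sqrt2}f_\ell .$$

The inequalities $\alpha^2(u_0-au_1)^2\le u_0^2+u_1^2/2$ and $(u_j-u_{j+1})^2/4\le(u_j^2+u_{j+1}^2)/2$ show that $\|F\|\le1$.

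Next, write

$$u_0=(u_0-au_1)+a\sum_{j=1}^{\ell-1}(u_j-u_{j+1})+au_\ell .$$

By the Cauchy–Schwarz inequality, $u_0^2\le(1+4\ell a^2)\sum_{j=0}^\ell\langle Fu,f_j\rangle^2$, and $1+4\ell a^2=\kappa$. On the orthogonal complement of $e_0$ in $V$, the operator is $\alpha J$, with $\alpha^{-2}\le\kappa$. Hence $S(M,\kappa)$ holds.

Take $x^*=\tau\ell^{-1/2}(ae_0+e_1+\dots+e_\ell)$. Then $\mathcal L_M=\tau^2$, $y=\tau(2\ell)^{-1/2}f_\ell$ and $Fx_m=\alpha Jx_m$.

We now choose the vectors against the procedure. List them as

$$(q_0,q_1,\dots,q_{k+1})=(f_\ell,e_\ell,f_{\ell-1},e_{\ell-1},\dots,e_1,f_0).$$

The operator $F-\alpha JP$ only couples consecutive vectors of this list. Fix $q_0$, which determines $y$. When the $i$-th query is made, choose $q_i$ orthogonal to all queries so far and to the previous vectors of the list. The dimensions allow this. The $i$-th query is then orthogonal to $q_i,q_{i+1},\dots$, so its answer is determined by $q_0,\dots,q_i$.

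After $k$ calls, choose $f_0\in JV$ orthogonal to all queries, which is possible since $M>k$. Both $f_0$ and $-f_0$ are consistent with all the answers. For one of them,

$$\|P(\hat x-x^*)\|^2\ge\tau^2a^2/\ell=\rho\tau^2 .$$

An aggregate has the additional error $\tau^2$ in $V^\perp$. For the lower bound $\mathcal L_M$, take $F=JP$ and $x^*=\pm\tau e_1$, which both give $y=0$. ∎

### Proof of Theorem 2.2

Let $K$ be the smallest odd integer above $700\sqrt\kappa$, and set $\epsilon=\sqrt\kappa/K$ and $G=F^*F$. Take $r,w$ from Lemma A.2, and put $p=(1-r)/g$ and $A=p(G)F^*$. Applying $A$ takes fewer than $K$ calls.

Let $x^0$ minimize $\|y-Fx\|$ over $\mathcal K_s$, and iterate

$$z^i=x^i+A(y-Fx^i),\qquad x^{i+1}=\mathrm{Ag}(z^i).$$

The output is $\hat x=z^J$, with $J=1+\lceil\frac12\log_2\kappa\rceil$. The images $Fx^i$ are known, so the number of calls is at most $(J+1)K$.

Define $[u]^2=\langle u,w(G)u\rangle$. Lemma A.2 gives

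$$\|Fu\|\le[u]\le\|u\|,\qquad\|r(G)u\|_s\le\epsilon[u],\qquad\|r(G)u\|^2\le\|u\|^2-[u]^2/17.\tag{6}$$

We also have $\|u\|_s\le\sqrt2\,[u]$. Indeed, split $u=u'+u''$ according to whether the eigenvalue of $G$ exceeds $K^{-2}$ or not. Then $\|u\|_s\le\|u'\|+\sqrt\kappa\|Fu''\|\le[u']+[u'']$.

Let $v\in\mathcal K_s$ attain $\mathcal L_s$, and put

$$h=v-x^*,\qquad e_i=x^i-x^*,\qquad\Delta_i=\|x^i-v\|,\qquad\eta=n^{-1/2}A\xi .$$

Thus $z^i-x^*=r(G)e_i+\eta$.

Let $\nu$ be the maximum of $\|\eta\|_s$, of $\|r(G)\eta\|_s$, and of the norms of the projections of $n^{-1/2}\xi$ onto the spans of at most $2s$ images $Fx_m$. Lemma A.3 controls the first two terms. A union bound for chi-square variables bounds the mean square of the last by $Cs\log(2M)/n$. As $s\le\Theta$,

$$\mathbb E\nu^2\le C\Theta\log(2M)/n .$$

The definition of $x^0$ gives $\|F(x^0-v)\|\le2([h]+\nu)$, hence $\Delta_0\le2\sqrt\kappa([h]+\nu)$. By (4) and (6),

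$$\Delta_{i+1}\le2\epsilon([h]+\Delta_i)+2\nu+2\sqrt2\,[h]\le\tfrac12\Delta_i+4([h]+\nu).$$

Therefore $\Delta_{J-1}\le10([h]+\nu)$, and $\|z^{J-1}-x^*\|_s\le11\epsilon[h]+4\nu$. The second inequality of (4) now yields

$$\|e_J\|^2\le\mathcal L_s-\Delta_J^2/20+4840\,\epsilon^2[h]^2+640\,\nu^2 .$$

On the other hand, (6) gives

$$\|\hat x-x^*\|^2\le\|e_J\|^2-[e_J]^2/17+2\langle h,r(G)\eta\rangle+2\nu\Delta_J+\|\eta\|^2 .$$

We combine these two bounds, using $2\nu\Delta_J\le\Delta_J^2/40+40\nu^2$ and $[h]^2\le2([e_J]^2+\Delta_J^2)$. Since $4840\,\epsilon^2\le1/80$, the term in $[h]^2$ is absorbed, and

$$\|\hat x-x^*\|^2\le\mathcal L_s+680\,\nu^2+2\langle h,r(G)\eta\rangle+\|\eta\|^2 .$$

The inner product is centered, and $\mathbb E\|\eta\|^2\le K^4\|F\|_{HS}^2/(36n)$. ∎

### Proof of Theorem 2.3

*Part (i).* We remove the large singular values before iterating, an acceleration that goes back to [3]. We use the following consequence of [10, Theorem 9.2 and Corollary 10.9], which holds in any dimension after padding with zeros.

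Let $\ell\ge4$ and $q\ge0$ be integers, and let $\Omega$ have $2\ell$ independent standard Gaussian columns. Let $Q$ project onto the orthogonal complement of the range of $(FF^*)^qF\Omega$. Then, with probability at least $1-6e^{-\ell}$,

$$\|QF\|^{2q+1}\le C\Big(b_{\ell+1}^{2q+1}+\Big(\frac1\ell\sum_{j>\ell}b_j^{4q+2}\Big)^{1/2}\Big).$$

For $t>0$, fix $q$ with $t(2q+1)\ge2$. On this event, $\|QF\|\le\theta:=C'\ell^{-t/2}$ for an absolute constant $C'$. Let $W$ be the range of $(F^*F)^q\Omega$. For $t=0$, take instead $q=0$, $W=\{0\}$ and $\theta=1$.

Let $A$ be the map of Lemma A.1 for the polynomial $r(g/\theta^2)$, with $r$ from Lemma A.2. Computing $W$, its image and $Ay$ takes at most $(4q+4)\ell$ calls. We thus choose $\ell=\lfloor k/(4q+4)\rfloor$. If $\ell<4$, the output $0$ already satisfies the theorem.

When $\|QF\|\le\theta$, the two lemmas give $\|FA\|\le2$ and $\|F(I-AF)\|\le\theta/(2\ell+1)$. Hence

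$$\|Ay-x^*\|_s\le\frac{\sqrt\kappa\,\theta R}{2\ell+1}+n^{-1/2}\|A\xi\|_s .$$

Let $\hat x$ be the projection of $\mathrm{Ag}(Ay)$ onto the ball of radius $R$. It is an aggregate, and the projection does not increase the loss. We apply Lemma A.3 conditionally on $\Omega$. The exceptional event contributes at most $24R^2e^{-\ell}\le C_t\rho_tR^2$, which proves (i).

*Part (ii).* We need an intermediate result, obtained by the method of [5].

**Proposition B.2** *Let $Z$ be a standard Gaussian $d\times d$ matrix, with $d=2k+10$. Let $w$ be a fixed unit vector and $S=\langle w,Z^{-1}w\rangle$. Every $\hat S$ computed from $k$ adaptive products with $Z$ or $Z^\top$ satisfies, for all $\epsilon>0$,*

$$\mathbb P(|\hat S-S|\le\epsilon)\le e^5\epsilon\sqrt d .$$

*Proof of Proposition B.2.* Condition on the internal randomness of the procedure. We disclose additional information so that, after $j$ products, only one block $Z_j$ of $Z$ is unknown. This block acts between known subspaces of dimension $m=d-j$, is conditionally standard Gaussian, and satisfies

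$$S=S_j+\langle w_j,Z_j^{-1}f_j\rangle$$

with known $S_j,w_j,f_j$. Initially $Z_0=Z$, $S_0=0$ and $w_0=f_0=w$.

The next product reduces to $Z_ju$ or $Z_j^\top u$ for a known unit vector $u$. The two cases are symmetric, so consider the first. Write $Z_ju=\chi v$, where $v$ is uniform on the sphere and $\chi^2$ is chi-square with $m$ degrees of freedom. Disclose also $Z_j^\top v$. In bases starting with $u$ and $v$,

$$Z_j=\begin{pmatrix}\chi&g^\top\\0&Z_{j+1}\end{pmatrix},$$

where $g$ and $Z_{j+1}$ are independent and standard Gaussian given $(\chi,v)$. Write $w_j=(a,w')$. Block inversion shows that the representation of $S$ persists, with $w_{j+1}=w'-ag/\chi$ and with $f_{j+1}$ the projection of $f_j$ onto $v^\perp$.

A beta integral gives $\mathbb E\big(\|f_j\|^2/\|f_{j+1}\|^2\big)=(m-2)/(m-3)$. Next, a noncentral chi-square variable $X$ with $\nu>4$ degrees of freedom and noncentrality $\Lambda$ satisfies

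$$\mathbb EX^{-1}=\frac12\int_0^1z^{\nu/2-2}e^{-\Lambda(1-z)/2}\,dz\le\frac1{\nu-4+\Lambda},$$

since $z\le e^{z-1}$. Normalizing $\|w_j\|=1$ and using the convexity of $1/z$, we obtain

$$\mathbb E\big(\|w_{j+1}\|^{-2}\mid\chi\big)\le\Big(\|w'\|^2+a^2\frac{m-5}{\chi^2}\Big)^{-1}\le\|w'\|^2+a^2\frac{\chi^2}{m-5}.$$

So at each step, both inverse squared norms grow in conditional mean by a factor at most $m/(m-5)\le1+5/k$. Consequently $\mathbb E\big(\|w_k\|\,\|f_k\|\big)^{-1}\le e^5$.

Given the disclosed information, $Z_k^{-1}f_k$ has a uniform direction, independent of its norm. That norm has the law of $\|f_k\|/|g_0|$, with $g_0$ standard Gaussian. A coordinate of the direction has density at most $\sqrt d/2$. The conditional probability of $|\hat S-S|\le\epsilon$ is thus at most $\epsilon\sqrt d/(\|w_k\|\,\|f_k\|)$. ∎

We return to the theorem. Work in $\mathbb R\times\mathbb R^d$, extending the operator by zero, and set

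$$\theta=\frac{(d+1)^{-t/2}}{5\sqrt d},\qquad\alpha^2=\frac{\kappa\theta^2}{204},\qquad\gamma^{-2}=2(1+\alpha^2),$$

$$F(a,u)=\big(\gamma(a-\alpha\langle w,u\rangle),\ \theta Zu\big),\qquad x_1=(1,0),\qquad x^*=\frac\tau{10}(\alpha S,\ Z^{-1}w).$$

Neither $Fx_1=(\gamma,0)$ nor $Fx^*=(0,\tau\theta w/10)$ depends on $Z$. Each call requires one product with $Z$ or $Z^\top$.

Let $\mathcal E$ be the event on which

$$\|Z\|\le3\sqrt d,\qquad\|Z^{-1}w\|\le10,\qquad\|Z^{-\top}w\|\le10,\qquad S^2\le20\|Z^{-1}w\|^2/d .$$

These conditions fail with probabilities at most $e^{-d/2}$, $0.08$, $0.08$ and $0.05$. Hence $\mathbb P(\mathcal E)\ge3/4$.

On $\mathcal E$, we have $\|F\|^2\le1/2+9/25$. Since the first row has rank one, $b_j\le\theta\|Z\|$ for $j\ge2$, and $F$ has index $t$. Moreover $x_1=F^*(\gamma^{-1},\alpha\theta^{-1}Z^{-\top}w)$, so that $\sigma_1^2\le2+102\alpha^2/\theta^2\le\kappa$. Finally, $\mathcal L_1\le\tau^2$ and $\|x^*\|^2\le(1+20\alpha^2/d)\tau^2\le(1+\rho_t)\tau^2$.

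Apply Proposition B.2 with $\epsilon=1/(4e^5\sqrt d)$. With probability at least $1/2$, the event $\mathcal E$ holds and $\|P(\hat x-x^*)\|\ge\tau\alpha\epsilon/10$. Since $\alpha^2\epsilon^2\ge c_t\rho_t$, some fixed $Z$ in $\mathcal E$ gives the announced bound. ∎

### Proof of Theorem 2.4

We hide the signal along a chain of random rotations. Put

$$L=2k+1,\qquad D=\Big\lfloor\frac{N-1}{2k+2}\Big\rfloor,\qquad\beta=N^{-t/2}.$$

Then $D\ge2k$ and $D\ge N/(9k)$. Let $U_1,\dots,U_L$ be independent Haar orthogonal matrices of size $D$. On $\mathbb R\times(\mathbb R^D)^{L+1}$, define

$$F(a,z_0,\dots,z_L)=\Big(a,\ \tfrac\beta2(z_0-U_1^\top z_1),\ \dots,\ \tfrac\beta2(z_{L-1}-U_L^\top z_L),\ \tfrac\beta2z_L\Big),$$

and extend it by zero. One singular value equals one and the others are at most $\beta$, so $F$ has index $t$.

Fix a unit vector $u_0\in\mathbb R^D$, let $u_i=U_iu_{i-1}$, and let $\zeta$ be an independent fair sign. With $\alpha^2=\beta^2/(8k+8)$, take

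$$x_1=(\sqrt{1-\alpha^2},\ \alpha u_0,0,\dots,0),\qquad x^*=\tau\zeta\,(0,u_0,\dots,u_L).$$

The image $Fx_1$ is not random. By telescoping,

$$x_1=F^*\big(\sqrt{1-\alpha^2},\ 2\alpha\beta^{-1}u_0,\ \dots,\ 2\alpha\beta^{-1}u_L\big),$$

whence $\sigma_1^2\le2$. Also $\mathcal L_1=\|x^*\|^2-\alpha^2\tau^2$.

All blocks of $\sqrt n\,y$ are pure noise, except the last, which is

$$Y=\mu\zeta u_L+\xi_L,\qquad\mu=\sqrt n\,\tau\beta/2 .$$

We condition on the other blocks and on the internal randomness of the procedure. If $\hat x$ is measurable with respect to a $\sigma$-field $\mathcal T$, the optimality of the posterior mean gives

$$\mathbb E\big(\|\hat x-x^*\|^2-\mathcal L_1\big)\ge\tau^2\Big(\alpha^2-\sum_{i=0}^L\mathbb E\big\|\mathbb E(\zeta u_i\mid\mathcal T)\big\|^2\Big).\tag{7}$$

**Proposition B.3** *One can choose $\mathcal T$ so that each term of the sum in (7) is at most $8k^2\mu^2(\mu^2+D)/D^2$.*

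*Proof of Proposition B.3.* A call requires one product with each $U_i$, or one with each $U_i^\top$. We disclose the chain from both ends, in the spirit of pointer-chasing arguments [15].

In round $j$, the procedure chooses its $j$-th query. We give the required products for the matrices $U_{j+1},\dots,U_{L-j}$, and then disclose $U_j$ and $U_{L+1-j}$ entirely. A redundant product is replaced by an arbitrary new one. After round $j$, each undisclosed $U_i$ is thus known on a subspace of dimension $j$. Write $\bar U_i$ for this known part, extended by zero.

Let $\mathcal T$ contain $Y$ and all the information from the $k$ rounds. Only $U=U_{k+1}$ remains undisclosed.

*Step 1: a reference law.* Let $\mathbb Q$ be the law under which $Y$ has the same marginal distribution, but is independent of $(\zeta,U_1,\dots,U_L)$. Let $\Phi_D$ be the Laplace transform of a coordinate of a uniform unit vector in $\mathbb R^D$. With $\lambda=\mu\|Y\|$,

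$$\frac{d\mathbb P}{d\mathbb Q}=\frac{\exp(\lambda\zeta\langle q,Up\rangle)}{\Phi_D(\lambda)},\qquad p=u_k,\qquad q=U_{k+2}^\top\cdots U_L^\top\frac Y{\|Y\|}.$$

The vectors $p$ and $q$ are $\mathcal T$-measurable. From now on, we condition on $Y$.

Under $\mathbb Q$, given the past, the undisclosed matrices are independent. Each $U_i-\bar U_i$ is a uniform isometry between the orthogonal complements of the known domain and range. This follows by induction from Haar invariance, since a product with $U_i$ or $U_i^\top$ reveals one pair $(z,U_iz)$. See [8, Theorem 3.1] for the one-sided statement.

*Step 2: the known subspaces have small overlap with $p$ and $q$.* Let $\delta_j$ be the norm of the projection of $u_j$ onto the known domain of $U_{j+1}$ after round $j$, with $\delta_0=0$. That domain has dimension $j$, and is determined before $U_j$ is disclosed.

With $\bar U_j$ as it stands at the start of round $j$, write

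$$u_j=\bar U_ju_{j-1}+(U_j-\bar U_j)u_{j-1}.$$

The first term is known and has norm $\delta_{j-1}$. The second has norm at most one, and a conditionally uniform direction in a space of dimension at least $D'=D-k$. The cross term is centered, so $\mathbb E_{\mathbb Q}\delta_j^2\le\mathbb E_{\mathbb Q}\delta_{j-1}^2+k/D'$. The same argument applies from the other end.

Let $\delta_p$ and $\delta_q$ be the norms of the projections of $p$ onto the known domain of $U$, and of $q$ onto its known range. We have shown that

$$\mathbb E_{\mathbb Q}(\delta_p^2+\delta_q^2)\le2k^2/D'.\tag{8}$$

*Step 3: the posterior.* Write

$$\zeta Up=\zeta\bar Up+(1-\delta_p^2)^{1/2}\,\omega .$$

Under $\mathbb Q$, given $\mathcal T$, the vector $\omega$ is uniform on a unit sphere in dimension $D'$, and is independent of $\zeta$. Set $m=\langle q,\bar Up\rangle$ and $\gamma^2=(1-\delta_p^2)(1-\delta_q^2)$.

The density $d\mathbb P/d\mathbb Q$ factorizes in $(\zeta,\omega)$. Hence, under $\mathbb P$,

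$$\mathbb E(\zeta\mid\mathcal T)=\tanh(\lambda m),\qquad\|\mathbb E(\omega\mid\mathcal T)\|=(\log\Phi_{D'})'(\lambda\gamma).$$

The density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal T$ is $\cosh(\lambda m)\,\Phi_{D'}(\lambda\gamma)/\Phi_D(\lambda)$.

The series

$$\Phi_D(z)=\sum_{i\ge0}\frac{z^{2i}}{2^i\,i!\,D(D+2)\cdots(D+2i-2)}$$

shows that $\Phi_D$ decreases with $D$, and that $\Phi_D'=(z/D)\Phi_{D+2}\le(z/D)\Phi_D$ for $z\ge0$. Therefore

$$\frac{\Phi_{D'}(\lambda\gamma)}{\Phi_D(\lambda)}\ge\exp\Big(-\frac{\lambda^2(1-\gamma^2)}{2D}\Big)\ge1-\frac{\lambda^2(\delta_p^2+\delta_q^2)}{2D}.$$

Using $\tanh^2\le2(1-1/\cosh)$ and (8), we obtain

$$\mathbb E_{\mathbb P}\tanh^2(\lambda m)\le2\Big(1-\mathbb E_{\mathbb Q}\frac{\Phi_{D'}(\lambda\gamma)}{\Phi_D(\lambda)}\Big)\le\frac{2k^2\lambda^2}{DD'} .$$

For $i\le k$, the vector $u_i$ is known. For $i>k$, it is a known rotation of $Up$. In both cases,

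$$\|\mathbb E(\zeta u_i\mid\mathcal T)\|^2\le\tanh^2(\lambda m)+(\lambda/D')^2 .$$

The proposition follows from $D'\ge D/2$ and $\mathbb E\lambda^2=\mu^2(\mu^2+D)$. ∎

To finish the proof of the theorem, choose

$$\tau^2=\min\Big(\frac{R^2}{4k},\ \frac N{4608\,nk^5}\Big).$$

Then $\|x^*\|\le R$ and $\mu^2\le D$. The sum in (7) has at most $4k$ terms, and is bounded by

$$\frac{64k^3\mu^2}D\le\frac{144k^4n\tau^2\beta^2}N\le\frac{\beta^2}{32k}.$$

Since $\alpha^2\ge\beta^2/(16k)$, the average excess risk is at least $\tau^2\beta^2/(32k)$. Some fixed value of $(\zeta,U_1,\dots,U_L)$ attains this bound. ∎

### Proof of Corollary 2.5

The upper bounds follow from Theorems 2.3(i) and 2.2, with $\kappa=\Theta_0$ and $\|F\|_{HS}^2\le\sum_{j\le n}j^{-t}$.

For the lower bounds, take $M=1$. The choice $F=P$ and $x^*\in V$ is the problem of a bounded normal mean, and gives the order $1/n$ for every $k$. Theorem 2.3(ii), with $\kappa=4$ and $\tau^2=R^2/5$, gives the order $k^{-2-t}$ for aggregates. Theorem 2.4 gives the order $n^{-t}k^{-6}$ for all procedures. When the dimension condition of either theorem fails, its bound is already dominated by $1/n$. ∎

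## References

[1] F. Abramovich, D. De Canditiis, and M. Pensky. Solution of linear ill-posed problems by model selection and aggregation. *Electron. J. Stat.*, 12, 2018.

[2] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems*, 20, 2007.

[3] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48:499–523, 1986.

[4] J. Baglama and L. Reichel. Decomposition methods for large linear discrete ill-posed problems. *J. Comput. Appl. Math.*, 198, 2007.

[5] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[6] F. Bunea, A. Tsybakov, and M. Wegkamp. Aggregation for Gaussian regression. *Ann. Statist.*, 35(4):1674–1697, 2007.

[7] J. Chen, S. Pereverzyev Jr., and Y. Xu. Aggregation of regularized solutions from multiple observation models. *Inverse Problems*, 31, 2015.

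[8] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[9] H. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

[10] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53(2):217–288, 2011.

[11] M. Hebiri, J.-M. Loubes, and P. Rochet. Aggregation for linear inverse problems. Preprint, 2014.

[12] V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *J. Mach. Learn. Res.*, 25, 2024.

[13] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[14] A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

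[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22:211–219, 1993.

[16] M. Pensky. Solution of linear ill-posed problems using overcomplete dictionaries. *Ann. Statist.*, 44, 2016.

[17] R. Ramlau, K. M. Soodhalter, and V. Hutterer. Subspace recycling-based regularization methods. arXiv:2011.05473, 2020.

[18] A. Tsybakov. Optimal rates of aggregation. *COLT*, pages 303–313, 2003.
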